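\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{\bf A Short Proof of Global Mittag-Leffler Stability for Fractional-Order Projection Neural Networks with Finitely Many Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent{\bf Abstract.}
Li, Wu and Huang gave two matrix inequality criteria for the global Mittag-Leffler stability of projection neural networks with a Caputo derivative of order $0<\alpha<1$, a fixed lower terminal and finitely many impulses. We prove both criteria without a Lyapunov function. Completing a square shows that either criterion makes the projection map of the network a contraction, and one convolution estimate then controls the initial error and all the jumps together. The resulting bound is explicit, holds on the whole half-line, and does not need the matrix condition on the impulses. Its constant depends on the number of impulses but not on their moments. An example shows that the dependence on their number cannot be removed, and that the criteria do not extend to infinitely many impulses.

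\medskip
\noindent{\bf Keywords:} Projection neural network; Caputo derivative; Impulse; Mittag-Leffler stability.

\noindent\hrulefill

\section{Introduction}

A projection neural network is a dynamical system whose equilibrium points solve a variational inequality, so its stability decides whether it computes the solution. Fractional-order versions add memory to the dynamics. They were introduced by Wu and Zou \cite{WZ}. Wu et al.\ \cite{WLH} treated an implicit interval version, finding its equilibrium point by a contraction argument and proving Mittag-Leffler stability, in the sense of Li et al.\ \cite{LCP}, with a Lyapunov function.

When the state is also subject to impulses, the usual tool is an impulsive form of the fractional Lyapunov method; see Wu and Hei \cite{WH}, Stamova \cite{St} and Yang et al.\ \cite{Yang}. Li, Wu and Huang \cite{LWH} applied this method to projection networks. Their main result consists of two stability criteria \cite[Theorems 4.1 and 4.2]{LWH}. The argument, which is the only one we know for these criteria, combines an inequality for the Caputo derivative of a quadratic form, a matrix Young inequality, an estimate of the quadratic form at the jumps, and a quoted Lyapunov theorem for impulsive systems, which supplies the decay.

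The proof given here needs none of these. Its starting point is that each criterion implies $\|I-\rho A\|<1$, where $A$ is the matrix of the network and $\rho$ its step parameter. Under this condition the error is at most a sum of shifted Mittag-Leffler functions, one for the initial value and one for each jump, and a short induction bounds the sum. The only non-elementary fact used is Pollard's theorem that $E_\alpha(-z)$ is completely monotone. No result of \cite{LWH} is assumed.

The analytic tools are known. The resolvent formula goes back to Hille and Tamarkin \cite{HT}. The integral equation with jumps is that of Fe\v{c}kan et al.\ \cite{FZW}, and Wang et al.\ \cite{WFZ} gave Mittag-Leffler solution formulas for impulsive Langevin equations. Cong et al.\ \cite{CDST,CTT} combined variation of constants with a contraction to prove stability without impulses. The product inequality (\ref{super}) has been used for fractional Halanay inequalities; see Yin \cite{Yin} and the work of Thinh and Tuan discussed there. The induction is modelled on the impulsive Gronwall inequality \cite{LBS}. What we add is the reduction of the criteria to a norm condition, the direct proof which this permits, and Example \ref{ex2}.

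Section 2 fixes the notation and the model. Section 3 bounds a solution in terms of its jumps, and Section 4 deduces the stability criteria. Section 5 contains two examples, and Section 6 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $I$ for the identity matrix. Inequalities between symmetric matrices are meant in the sense of quadratic forms. Throughout, $0<\alpha<1$. Put
$$(u*v)(t)=\int_0^t u(t-s)v(s)\,ds,\qquad g_q(t)=\frac{t^{q-1}}{\Gamma(q)}\quad(q>0),$$
so that $g_p*g_q=g_{p+q}$ and $g_1=1$.

\begin{definition}\label{caputo}
The Caputo derivative of a piecewise absolutely continuous function $x$ is ${}^C_0D_t^\alpha x=g_{1-\alpha}*x'$, where $x'$ is the ordinary derivative, which exists almost everywhere.
\end{definition}

The Mittag-Leffler function is $E_\alpha(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+1)$. For $\lambda>0$ set
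$$e_\lambda(t)=E_\alpha(-\lambda t^\alpha)=\sum_{j\ge0}(-\lambda)^jg_{\alpha j+1}(t),\qquad r=-e_1'=\sum_{j\ge1}(-1)^{j-1}g_{\alpha j}.$$
Both series converge absolutely in $L^1$ on bounded intervals, and termwise convolution gives
\begin{equation}\label{series}
e_\lambda=1-\lambda\, g_\alpha*e_\lambda,\qquad r+r*g_\alpha=g_\alpha .
\end{equation}

\begin{lemma}\label{ML}
For $\lambda>0$ and $s,t\ge0$,
\begin{gather}
r\ge0,\qquad \int_0^t r(\tau)\,d\tau\le1,\label{mass}\\
e_\lambda(s)\,e_\lambda(t)\le e_\lambda(s+t).\label{super}
\end{gather}
\end{lemma}

\begin{proof}
Pollard's theorem \cite{Po} states that $E_\alpha(-z)=\int e^{-z\xi}\,d\nu(\xi)$ for all $z\ge0$, where $\nu$ is a probability measure on $[0,\infty)$. So $e_1$ is positive and nonincreasing with $e_1(0)=1$, which gives (\ref{mass}). For (\ref{super}) we argue as in \cite[Lemma 2]{Yin}. By Chebyshev's integral inequality for two nonincreasing functions of $\xi$, and since $s^\alpha+t^\alpha\ge(s+t)^\alpha$,
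\[
e_\lambda(s)\,e_\lambda(t)\le\int e^{-\lambda(s^\alpha+t^\alpha)\xi}\,d\nu(\xi)\le e_\lambda(s+t).\qedhere
\]
\end{proof}

Let $P_K$ be the projection onto a nonempty closed convex set $K\subset\mathbb R^n$, and let $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $\rho\in\mathbb R$. Put
$$F(x)=P_K(x-\rho Ax-\rho b),\qquad B=I-\rho A,\qquad \theta=\|B\|.$$
Since projections onto closed convex sets are nonexpansive,
\begin{equation}\label{lip}
\|F(u)-F(v)\|\le\theta\|u-v\|,\qquad u,v\in\mathbb R^n.
\end{equation}
In particular, $F$ has exactly one fixed point when $\theta<1$.

Let $0=t_0<t_1<\dots<t_m<T$ and $J=[0,T]$. We also allow $T=\infty$, with $J=[0,\infty)$. The network of \cite{LWH}, with jump maps $U_k:\mathbb R^n\to\mathbb R^n$, is
\begin{equation}\label{net}
\left\{
\begin{array}{l}
{}^C_0D_t^\alpha x(t)=-x(t)+F(x(t)),\quad t\in J\setminus\{t_1,\dots,t_m\},\\[2pt]
x(t_k^+)-x(t_k)=U_k(x(t_k)),\quad k=1,\dots,m,\\[2pt]
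x(0)=x_0 .
\end{array}\right.
\end{equation}

\begin{definition}
A solution of (\ref{net}) is a function $x:J\to\mathbb R^n$ that is absolutely continuous on $[0,t_1]$, $(t_1,t_2],\dots,(t_{m-1},t_m]$ and on bounded subintervals of $J\cap(t_m,\infty)$, and satisfies (\ref{net}), the first line almost everywhere. An equilibrium point is a vector $x^*$ with $F(x^*)=x^*$ and $U_k(x^*)=0$ for all $k$.
\end{definition}

As in \cite{LWH}, the lower terminal of the derivative stays at $0$. Webb \cite{Webb} gives a critical account of solution concepts for such problems and of the integral equation of \cite{FZW}. We shall derive the equation that we need directly from Definition \ref{caputo}.

\begin{definition}\label{stable}\cite{LCP,LWH}
The network (\ref{net}), with equilibrium point $x^*$, is globally Mittag-Leffler stable if there are $\lambda,\beta>0$ and a locally Lipschitz function $M:\mathbb R^n\to[0,\infty)$ with $M(0)=0$ such that every solution satisfies
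$$\|x(t)-x^*\|\le\big[M(x_0-x^*)\,E_\alpha(-\lambda t^\alpha)\big]^\beta,\qquad t\in J.$$
\end{definition}

\section{The representation and boundedness of solutions}

In this section we bound a solution by the sizes of its jumps. Here $t$ ranges over $J\setminus\{0\}$, and sums over $t_j<t$ include $j=0$.

\begin{lemma}\label{voc}
Let $u,h$ be scalar or vector functions, measurable and bounded on bounded sets, and let $c_0,\dots,c_m$ be constants. Then
$$u(t)\equiv\sum_{t_j<t}c_j+\big(g_\alpha*(h-u)\big)(t)\quad\Longleftrightarrow\quad u(t)\equiv\sum_{t_j<t}c_j\,e_1(t-t_j)+(r*h)(t).$$
\end{lemma}

\begin{proof}
By (\ref{series}), the operator $f\mapsto f-r*f$ is the inverse of $u\mapsto u+g_\alpha*u$, and it sends $g_\alpha*h$ to $r*h$. It sends the indicator function of $(t_j,\infty)$ to the function equal to $1-\int_0^{t-t_j}r=e_1(t-t_j)$ for $t>t_j$ and to $0$ otherwise.
\end{proof}

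\begin{theorem}\label{bound}
Assume $\theta<1$. Let $\lambda=1-\theta$, let $x^*$ be the fixed point of $F$, and let $x$ be a solution of (\ref{net}). Put $d_0=x_0-x^*$ and $d_j=U_j(x(t_j))$ for $j\ge1$. Then
\begin{equation}\label{sum}
\|x(t)-x^*\|\le v(t):=\sum_{t_j<t}\|d_j\|\,e_\lambda(t-t_j).
\end{equation}
\end{theorem}

\begin{proof}
Put $y=x-x^*$ and $h=F(x)-F(x^*)$. Then $g_{1-\alpha}*y'=h-y$ almost everywhere, and $\|h\|\le\theta\|y\|$ by (\ref{lip}). Convolution with $g_\alpha$ turns $g_{1-\alpha}*y'$ into $\int_0^ty'=y(t)-\sum_{t_j<t}d_j$. Hence
\begin{equation}\label{int}
y(t)=\sum_{t_j<t}d_j+\big(g_\alpha*(h-y)\big)(t).
\end{equation}
The first identity in (\ref{series}) gives an equation of the same form for $v$:
$$v(t)=\sum_{t_j<t}\|d_j\|+\big(g_\alpha*(\theta v-v)\big)(t).$$
Apply Lemma \ref{voc} to both equations. Since $e_1\ge0$ and $r\ge0$,
$$\|y(t)\|\le\sum_{t_j<t}\|d_j\|\,e_1(t-t_j)+\theta\,(r*\|y\|)(t),\qquad
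v(t)=\sum_{t_j<t}\|d_j\|\,e_1(t-t_j)+\theta\,(r*v)(t).$$
So $w=\|y\|-v$ satisfies $w\le\theta\,r*w$. Let $S$ be the supremum of $\max\{w,0\}$ on $(0,t]$, which is finite. By (\ref{mass}) we get $S\le\theta S$, and therefore $S=0$.
\end{proof}

\begin{remark}
The differential equation enters only through (\ref{int}), which is the integral equation of \cite[Theorem 3.1]{LWH} written for $x-x^*$. Thus Theorem \ref{bound} and the theorems below also hold for every piecewise continuous solution of that equation.
\end{remark}

\section{The Mittag-Leffler stability of the equilibrium point}

We first prove stability under the norm condition, and then check that the criteria of \cite{LWH} imply this condition.

\begin{theorem}\label{main}
Assume $\theta=\|I-\rho A\|<1$, and let $x^*$ be the fixed point of $F$. Suppose that there is $l\ge0$ with $\|U_k(x)\|\le l\|x-x^*\|$ for all $x\in\mathbb R^n$ and $k=1,\dots,m$. Then $x^*$ is the only equilibrium point of (\ref{net}), and every solution satisfies
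\begin{equation}\label{est}
\|x(t)-x^*\|\le(1+l)^m\,\|x_0-x^*\|\,E_\alpha\big(-(1-\theta)t^\alpha\big),\qquad t\in J.
\end{equation}
In particular, (\ref{net}) is globally Mittag-Leffler stable.
\end{theorem}

\begin{proof}
The hypothesis gives $U_k(x^*)=0$, which proves the first assertion. In the notation of Theorem \ref{bound}, put $C_k=(1+l)^k\|d_0\|$. We claim that, for $k=0,\dots,m$,
\begin{equation}\label{ind}
\sum_{j=0}^k\|d_j\|\,e_\lambda(t-t_j)\le C_k\,e_\lambda(t),\qquad t\ge t_k .
\end{equation}
For $k=0$ this is an equality. Suppose that it holds for $k-1$. Then (\ref{sum}) gives
$$\|d_k\|\le l\|x(t_k)-x^*\|\le lC_{k-1}e_\lambda(t_k),$$
and so $\|d_k\|\,e_\lambda(t-t_k)\le lC_{k-1}e_\lambda(t)$ by (\ref{super}). Adding this to the inequality for $k-1$ proves (\ref{ind}).

Now (\ref{sum}) and (\ref{ind}) give (\ref{est}) for $t>0$, and the case $t=0$ is clear. Definition \ref{stable} holds with $\lambda=1-\theta$, $\beta=1$ and $M(z)=(1+l)^m\|z\|$.
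\end{proof}

For a symmetric matrix $Q>0$ and a number $s>0$, write
$$\Pi(s)=-2Q+s^{-1}Q^2+sB^TB.$$
Cases (a) and (b) of the next theorem are Theorems 4.1 and 4.2 of \cite{LWH}.

\begin{theorem}\label{LMI}
Let $x^*$ be a fixed point of $F$, and let $U_k(x)=-\sigma(x-x^*)$ for $k=1,\dots,m$, where $\sigma\in\mathbb R^{n\times n}$. Suppose that there are a symmetric matrix $Q>0$ and numbers $s>0$ and $0<\eta\le1$ for which one of the following holds:
\begin{itemize}
\item[(a)] $\lambda_{\min}\big(-Q^{-1/2}\Pi(s)Q^{-1/2}\big)>0$ and $Q^{-1/2}(I-\sigma)^TQ(I-\sigma)Q^{-1/2}\le\eta I$;
\item[(b)] $\Pi(s)+\mu Q\le0$ for some $\mu>0$, and $(I-\sigma)^TQ(I-\sigma)\le\eta Q$.
\end{itemize}
Then $\theta<1$, the estimate (\ref{est}) holds with $l=\|\sigma\|$, and (\ref{net}) is globally Mittag-Leffler stable. The conditions involving $\eta$ may be omitted.
\end{theorem}

\begin{proof}
In either case the first condition gives $\Pi(s)<0$. Completing the square,
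$$s\,(B^TB-I)=\Pi(s)-s^{-1}(Q-sI)^2<0.$$
Hence $\theta=\|B\|<1$, and Theorem \ref{main} applies with $l=\|\sigma\|$.
\end{proof}

This completes the proof of the criteria. The remaining remarks and examples are not part of it.

\begin{remark}
If $\theta<1$, then $Q=I$ and $s=1$ give $\Pi(s)=B^TB-I<0$. So the first inequality in (a), or in (b), is solvable exactly when $\|I-\rho A\|<1$.
\end{remark}

\begin{remark}
Nothing is lost in the rate of decay. Suppose $\Pi(s)+\mu Q\le0$; in case (a) one may take for $\mu$ the least eigenvalue appearing there. The argument of \cite{LWH} works with ${}^C_0D_t^\alpha V\le-\mu V$ for $V=y^TQy$, which corresponds to the decay factor $E_\alpha(-\mu t^\alpha)^{1/2}$ for $\|y\|$. With $c=1-\mu/2$ we have
$$0\ge\Pi(s)+\mu Q=s^{-1}Q^2-2cQ+sB^TB=s^{-1}(Q-csI)^2+s(B^TB-c^2I).$$
This forces $c>0$ and $\theta\le c$, that is, $1-\theta\ge\mu/2$. By the Cauchy--Schwarz inequality in Pollard's formula,
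$$E_\alpha\big(-(1-\theta)t^\alpha\big)\le E_\alpha(-\mu t^\alpha/2)\le E_alpha_placeholder$$
\end{remark}
```

The last display above is mistyped. The paper continues from that display, which should read as follows.

```latex
$$E_\alpha\big(-(1-\theta)t^\alpha\big)\le E_\alpha(-\mu t^\alpha/2)\le E_\alpha(-\mu t^\alpha)^{1/2}.$$
\end{remark}

\begin{remark}
The inequality ${}^C_0D_t^\alpha(y^TQy)\le2y^TQ\,{}^C_0D_t^\alpha y$ is stated in \cite[Lemma 2.1]{LWH} for differentiable $y$ and is then applied to solutions with jumps. It can fail after a jump. Take $n=1$, $Q=1$, $y(t)=t$ for $t\le1$ and $y(t)=0$ for $t>1$. For $t>1$ the left side is positive and the right side is zero. The proof above avoids this step.
\end{remark}

\section{Examples}

The first example applies Theorem \ref{main}. The second shows that some dependence on $m$ in (\ref{est}) is necessary, even under all the hypotheses of Theorem \ref{LMI}.

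\begin{example}
Example 5.2 of \cite{LWH} has $\alpha=0.7$, $\rho=0.1$, $K=[-1,1]^2$, $b=(1,0)^T$, $\sigma=0.3I$, $x^*=(-0.3,-0.4)^T$ and
$$A=\begin{pmatrix}6&-2\\-4&3\end{pmatrix},\qquad\text{so that}\qquad B^TB=\begin{pmatrix}0.32&0.36\\0.36&0.53\end{pmatrix}.$$
There a matrix $Q$ is found with a numerical solver. Here it is enough to note that $B^TB$ has eigenvalues $0.8$ and $0.05$. Thus $1-\theta>0.1$, and for any choice of $m$ impulsive moments,
$$\|x(t)-x^*\|\le1.3^m\,\|x_0-x^*\|\,E_{0.7}(-0.1\,t^{0.7}),\qquad t\in J.$$
\end{example}

\begin{example}\label{ex2}
Identify $\mathbb R^2$ with $\mathbb C$. Take $\alpha=1/2$, $K=\mathbb C$, $b=0$, $x_0=1$ and $t_k=k$ for all $k\ge1$. Let $\rho A$ be multiplication by $a=(1+2i)/5$, and let $\sigma$ be multiplication by a complex number to be chosen. Then $x^*=0$ and $B^TB=\frac45I$. With $Q=I$, $s=\eta=1$ and $\mu=1/5$, both (a) and (b) hold whenever $|1-\sigma|\le1$.

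The function $E_{1/2}(-a\sqrt t)$ solves ${}^C_0D_t^{1/2}u=-au$ with $u(0)=1$. Hence
$$x(t)=E_{1/2}(-a\sqrt t)-\sigma\sum_{1\le j<t}x(j)\,E_{1/2}\big(-a\sqrt{t-j}\big)$$
defines a solution recursively. Put $X(z)=\sum_{k\ge1}x(k)z^k$ and $G(z)=\sum_{k\ge1}E_{1/2}(-a\sqrt k)z^k$. As formal power series,
\begin{equation}\label{gen}
(1+\sigma G)X=G .
\end{equation}

By \cite[Theorem 1.4]{Pod}, $E_{1/2}(-w)=1/(\sqrt\pi\,w)+O(|w|^{-2})$ as $|w|\to\infty$ with $\operatorname{Re}w\ge0$. So the $k$th coefficient of $G$ is $(1-2i)/\sqrt{\pi k}+O(1/k)$. The $k$th coefficient of $(1-z)^{-1/2}$ is $1/\sqrt{\pi k}+O(1/k)$ by Stirling's formula. Therefore
$$G(z)=(1-2i)(1-z)^{-1/2}+O\Big(1+\log\frac1{1-|z|}\Big),\qquad |z|<1.$$
Let $z=1-\varepsilon^2(3-2i)^{-2}$ with $\varepsilon\downarrow0$. Then $1-|z|\sim5\varepsilon^2/169$, and $(1-2i)(3-2i)=-1-8i$ gives
$$\operatorname{Re}G(z)=-\frac1\varepsilon+O\Big(\log\frac1\varepsilon\Big)\longrightarrow-\infty .$$
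Fix $z_0$ with $|z_0|<1$ and $\operatorname{Re}G(z_0)<-1/2$, and choose $\sigma=-1/G(z_0)$. Then
$$|1-\sigma|=\frac{|G(z_0)+1|}{|G(z_0)|}<1,$$
so (a) and (b) hold. If the radius of convergence of $X$ exceeded $|z_0|$, then (\ref{gen}) would give $G(z_0)=0$, which is false. Consequently
$$\limsup_{k\to\infty}|x(k)|^{1/k}\ge\frac1{|z_0|}>1 .$$

Thus the solution is unbounded, and Theorem \ref{LMI} does not extend to infinitely many impulses. Moreover, $x(m+1)$ depends only on the first $m$ impulses. So for the networks (\ref{net}) with these data and $T=m+1$, the best constant in (\ref{est}) grows exponentially along a sequence of values of $m$.
\end{example}

\section{Conclusions}

Both stability criteria of \cite{LWH} follow from three steps: (i) completing a square gives $\|I-\rho A\|<1$; (ii) a nonnegative kernel of mass at most one bounds the error by shifted Mittag-Leffler functions; (iii) each impulse multiplies the constant in the bound by at most $1+\|\sigma\|$. The estimate is uniform in the length of the time interval and in the impulsive moments.

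The finiteness of the number of impulses is part of the model in \cite{LWH}, and Example \ref{ex2} shows that it cannot simply be dropped. We have not determined which matrices $\sigma$ preserve stability under an infinite periodic sequence of impulses.

\end{document}
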